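# DRAT with QRATU⁺: Characterizing Universal Literal Elimination by a Sliding Puzzle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule QRATU⁺ of the QRAT⁺ proof system removes redundant universal literals from a quantified Boolean formula (QBF). We determine what this rule achieves in combination with propositional reasoning. Our calculus UE⁺ is QRAT⁺ without extended universal reduction, and with new variables and the pivots of added clauses confined to the innermost block. It contains DRAT and QU-resolution. If propositional consequences are free, refutation size in UE⁺ is polynomially related to the size of a sliding puzzle program whose only registers are the universal variables. For QBFs that ask for $k$ independent parities of $n$ bits, the optimal refutation size is $2^{\Theta(n/(k+\sqrt n))}$ up to polynomial factors, with or without free consequences. Thus one parity is exponentially hard, while $n$ parities are easy. With blocked literal elimination in place of QRATU⁺, the size is $2^{\Omega(n)}$ for every $k$. Finally, two unused variables per universal block let UE⁺ simulate Frege+∀red. One does not suffice unless $\mathsf{ACC}^0=\mathsf{NC}^1$.

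## 1 Introduction

Tools for quantified Boolean formulas (QBFs) rewrite their input heavily, and each rewriting step should be checkable. The QRAT proof system [15] extends the propositional DRAT format [20] for this purpose. Lonsing and Egly [17] made its redundancy check sensitive to the quantifier prefix and called the result QRAT⁺.

The rules QRATU and QRATU⁺ of these systems remove a universal literal from a clause after inspecting the clauses with the opposite literal. Blocked literal elimination is a special case. Such steps can shorten proofs drastically. Lonsing and Egly showed that QRATU turns the QUParity formulas, which are hard for LQU⁺-resolution [2,7], into the LQParity formulas, which are easy for it. Kiesl, Heule and Seidl [16] used blocked literals and fresh variables to simulate long-distance Q-resolution.

These upper bounds do not tell us where the power of the rule ends, and neither do results on the full system. Chew and Clymo [13] proved that QRAT⁺ and QRAT refutations are p-equivalent, and that strategies can be extracted in polynomial time if extended universal reduction (EUR) is omitted. But even without EUR, new existential variables can define any polynomial-size strategy, which hides the contribution of QRATU.

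We ask what QRATU⁺ can do when it is the only means of exploiting the prefix besides universal reduction. To this end we omit EUR, and we confine new variables and the pivots of added clauses to the innermost block. We call the resulting calculus UE⁺. It turns out that QRATU⁺ uses the universal variables as memory. Each step corresponds to sliding tokens along edges of the cube of their assignments. As in the 15-puzzle, the tokens can only be rearranged if a hole is available.

Our contributions are the following. (1) We introduce *slide programs* and show that they characterize refutation size in UE⁺ when propositional consequences are free. (2) In that setting, for $\exists\forall\exists$ formulas with a unique winning response and a fixed number $k\ne2$ of universal variables, short refutations exist exactly if the response is in $\mathsf{NC}^1$ and a short list of CNFs can *locate a hole*. (3) For $k$ independent parities of $n$ bits we prove the *tight bound* $2^{\Theta(n/(k+\sqrt n))}$, up to polynomial factors. Adding copies of a hard problem can therefore make it easy. (4) The same formulas *separate QRATU exponentially from blocked literal elimination*. (5) Two *spare variables* per universal block suffice to simulate Frege+∀red, and two are necessary unless $\mathsf{ACC}^0=\mathsf{NC}^1$.

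Lower bounds by strategy extraction are known for calculi whose only quantifier rule is universal reduction [6,7], also with innermost extension variables [8]. Result (1) is analogous to the characterization of QBF resolution by decision lists [5]. To our knowledge, (3) is the first superpolynomial lower bound for a refutation calculus with QRATU that does not stem from propositional hardness. It is not a lower bound for full QRAT⁺.

## 2 Preliminaries

We consider closed QBFs $\phi=\Pi.\psi$ with an alternating prefix $\Pi=Q_1B_1\dots Q_qB_q$, where $Q_q=\exists$. The CNF $\psi$ is a multiset of non-tautological clauses. The prefix may contain variables that do not occur in $\psi$. Variables in $B_q$ are *innermost*, and all others are *front variables*. A *front assignment* assigns all front variables. A *term* is a conjunction of literals, and $\overline C$ is the term that negates clause $C$.

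We write $l'\le_\Pi l$ if the block of $l'$ is not to the right of the block of $l$. Thus variables of one block precede each other, as in [15]. Fixing an order inside each block would only restrict the rules below, so our lower bounds also hold in that case. Our upper bounds use the block order.

For $l\in C$, the *outer clause* is $\mathsf{OC}(C,l)=\{l'\in C\mid l'\le_\Pi l,\ l'\ne l\}$. The *outer resolvents* of $C$ on $l$ with respect to $\psi$ are the clauses $(C\setminus\{l\})\cup\mathsf{OC}(D,\bar l)$ for $D\in\psi$ with $\bar l\in D$.

A clause $R$ has AT if unit propagation refutes $\psi\wedge\overline R$. Let $B_i$ be the last block that occurs in $R$, with $i=0$ if $R$ is empty. Then $R$ has QAT [17] if $\psi\wedge\overline R$ is refuted by unit propagation with universal reduction (QUP), after making $B_1,\dots,B_i$ existential. Tautologies have both properties. A clause has QRAT (QRAT⁺) on $l$ if all its outer resolvents on $l$ have AT (QAT). The literal $l$ is *blocked* in $C$ if, for every $D\in\psi$ with $\bar l\in D$, the clauses $\mathsf{OC}(C,l)$ and $\mathsf{OC}(D,\bar l)$ contain complementary literals.

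Frege+∀red [6] extends a Frege system by one rule: with the prefix linearly ordered, the rightmost variable of a line may be replaced by a constant if it is universal. Circuit classes are non-uniform, and logarithms are binary.

## 3 The Universal Elimination Fragment of QRAT⁺

We first fix the calculus and two of its restrictions.

**Definition 1.** A *UE⁺ derivation* rewrites a QBF $\Pi.\psi$ by the following rules.

- **(R1)** Delete a clause.
- **(R2)** Add a clause that has QAT.
- **(R3)** Append a new variable to $B_q$, or add a clause that has QRAT⁺ on an innermost literal.
- **(R4)** Remove a universal literal $l$ from a clause $C$ if $l'\le_\Pi l$ for all $l'\in C$.
- **(R5)** Remove a universal literal $l$ from a clause $C$ that has QRAT⁺ on $l$ with respect to $\Pi.(\psi\setminus\{C\})$.

A *refutation* derives the empty clause. Its *size* is the number of symbols in the input and in all steps. The calculus UE uses AT and QRAT in place of QAT and QRAT⁺. The calculus UEᵇ is UE with (R5) restricted to blocked literals. In a derivation *with oracle*, (R2) may also add any clause that $\psi$ implies propositionally.

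Universal reduction is a sequence of (R4) steps, and (R5) is QRATU⁺. All three calculi contain QU-resolution and DRAT. The oracle, as in [9], removes propositional sources of hardness.

The simulation of QRAT⁺ by QRAT due to Chew and Clymo [13] can be carried out inside the fragment.

**Proposition 1 (cf. [13]).** *UE p-simulates UE⁺, both with and without oracle.*

*Proof.* Let $R$ have QAT, with last block $B_i$. Let $l_1,\dots,l_p$ be the literals propagated by QUP after $\overline R$. The clause that yields $l_j$ consists of $l_j$, literals that are already false, and a set $V_j$ of universal literals removed by reduction. The literals in $V_j$ lie to the right of $B_i$ and of $l_j$.

Suppose that $R\vee l_1,\dots,R\vee l_{j-1}$ have been derived. Then $R\vee l_j\vee V_j$ has AT, and (R4) removes $V_j$ from right to left. The conflict clause yields $R$ in the same way. Deleting the auxiliary clauses completes the simulation of (R2).

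For an (R3) or (R5) step on $l\in C$, first derive all non-tautological outer resolvents in this manner. They do not contain $\bar l$, so no new outer resolvent arises, and $C$ now has QRAT on $l$. Perform the step and delete them. ∎

## 4 Slide Programs: A Model of Universal Literal Elimination

We now define the programs that UE⁺ refutations describe. They resemble in situ programs [11], except that an instruction cannot read the variable it overwrites.

**Definition 2 (slide program).** An *instruction* $[g\Rightarrow l]$ consists of a universal literal $l$ and a CNF $g$, the *guard*. The variables of $g$ are $\le_\Pi l$ and different from $\mathsf{var}(l)$. The instruction makes $l$ true if the current assignment satisfies $g$, and otherwise changes nothing.

A *slide program* $P$ is a sequence of instructions. Its size $|P|$ counts instructions, clauses and literals. It is a *term program* if all guards are terms. It *refutes* $\Pi.\psi$ if $\psi|_{P(\alpha)}$ is unsatisfiable for every front assignment $\alpha$.

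**Example 1.** For a literal $l$, the two instructions $[g\wedge l\Rightarrow z]$ and $[g\wedge\bar l\Rightarrow\bar z]$ implement "if $g$ then $z:=l$". Let $z_1,z_2$ be universal variables of one block to the right of $x_1,\dots,x_n$. Set $z_1:=0$. For $i=1,\dots,n$, set $z_2:=z_1$, and if $x_i$ then $z_1:=\bar z_2$. Finally set $z_2:=z_1$. This term program has size $O(n)$ and ends with $z_1=z_2=x_1\oplus\dots\oplus x_n$.

The next proof refines the strategy extraction in [1,13], which is dual to the extraction of Skolem functions in [15]. The additional point is that the strategy needs no memory besides the universal variables.

**Theorem 1.** *If $\phi$ has a UE⁺ refutation of size $S$, with or without oracle, then a slide program of size $S^{O(1)}$ refutes $\phi$. For UEᵇ it can be chosen to be a term program.*

*Proof.* By Proposition 1 it suffices to consider UE and UEᵇ. To each step from $\psi$ to $\psi'$ we assign an instruction $I$, or the identity, such that for all front assignments $\alpha$:
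$$\psi|_{I(\alpha)}\text{ is satisfiable}\ \Longrightarrow\ \psi'|_\alpha\text{ is satisfiable}.\tag{1}$$
The last formula contains the empty clause. Hence these instructions, executed in reverse proof order, refute $\phi$. Each guard has size $O(S)$.

For (R1) and (R2) the identity works. It also works for (R3). If a model of $\psi$ falsifies the added clause, then flipping the innermost pivot gives a model of $\psi'$, because $\psi$ implies all outer resolvents.

Now suppose that $l$ is removed from $C$, and let $C'=C\setminus\{l\}$. We use $I=[g\Rightarrow\bar l]$ and show that $I(\tau)\models\psi$ implies $\tau\models\psi'$ for every total assignment $\tau$. This gives (1).

For (R4) let $g=\overline{C'}$. If $\tau\models g$, then $I(\tau)$ falsifies $C$. So $I(\tau)\models\psi$ implies $\tau\models C'$ and $I(\tau)=\tau$.

For (R5) let $g$ be the conjunction of the clauses $\mathsf{OC}(D,\bar l)$ with $\bar l\in D\in\psi$. In UEᵇ, let $g$ instead be the term $\overline{\mathsf{OC}(C,l)}$. Both choices have two properties:

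- (a) $g$ implies every $\mathsf{OC}(D,\bar l)$;
- (b) $\psi\wedge\neg g$ implies $C'$.

For the first choice, (b) holds because $\psi$ implies the outer resolvents. For the second, (a) holds because $l$ is blocked. The other two claims are immediate.

Let $I(\tau)\models\psi$. If $\tau\not\models g$, then $I(\tau)=\tau$ and (b) applies. If $\tau\models g$, then $l$ is false in $I(\tau)$. By (a), every clause of $\psi$ is then satisfied in $I(\tau)$ by a literal whose variable is not $\mathsf{var}(l)$. Hence $\tau$ satisfies $\psi$ and $C'$. ∎

For the converse we encode a run of a program by definitions.

**Definition 3.** Let $\chi$ be a CNF and $I=[g\Rightarrow l]$ with $u=\mathsf{var}(l)$. The CNF $\chi^I$ is obtained by renaming $u$ to a new variable $v$ and then adding the clauses of
$$c_G\leftrightarrow G\quad(G\in g),\qquad e\leftrightarrow\bigwedge_{G\in g}c_G,\qquad v\leftrightarrow\begin{cases}u\wedge\bar e&\text{if }l=\bar u,\\ u\vee e&\text{if }l=u.\end{cases}$$
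The variables $v,e,c_G$ are new and innermost. For $P=I_1;\dots;I_m$, let $\psi^P=(\cdots(\psi^{I_m})\cdots)^{I_1}$.

Thus $\psi^P$ has one variable, a *version*, for each successive value of a universal variable, and it asserts $\psi$ for the final versions. It has size $O(|\psi|+|P|)$ and is unsatisfiable exactly if $P$ refutes $\Pi.\psi$.

**Theorem 2.** *Given $\Pi.\psi$ and $P$, a UE derivation of $\psi^P$ from $\Pi.\psi$ can be constructed in polynomial time. If $P$ is a term program, it is a UEᵇ derivation.*

*Proof.* It suffices to derive $\chi^I$ from $\chi$. By symmetry let $I=[g\Rightarrow\bar u]$. Definitions of new variables can be added by (R3).

1. Add the definition $(\bar v\vee u)\wedge(v\vee\bar u)$. Add the renamed clauses of $\chi$, which have AT, and delete the originals. Now $u$ occurs only in this definition.
2. Add the definitions of the $c_G$ and of $e$. They do not contain $u$.
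3. Add $(v\vee\bar u\vee G)$ for all $G\in g$, and delete $(v\vee\bar u)$.
4. Add $(\bar v\vee\bar e\vee u)$. Its outer resolvents on $u$ are $(\bar v\vee\bar e\vee G)$ for $G\in g$, and they have AT by step 2. Remove $u$ by (R5).
5. Add the clauses $(v\vee\bar u\vee c_G)$ and then $(v\vee\bar u\vee e)$, all of which have AT. Delete the auxiliary clauses.

The clauses $(\bar v\vee u)$, $(\bar v\vee\bar e)$ and $(v\vee\bar u\vee e)$ define $v\leftrightarrow u\wedge\bar e$, as required.

If $g=l_1\wedge\dots\wedge l_p$ is a consistent term, use $(\bar v\vee\bar l_1\vee\dots\vee\bar l_p\vee u)$ in step 4. Here $u$ is blocked, and after its removal $(\bar v\vee\bar e)$ has AT. If the term is inconsistent, $(\bar v\vee\bar e)$ has AT at once. ∎

With the oracle, an unsatisfiable $\psi^P$ is refuted in one step. This gives the characterization.

**Corollary 1.** *The size of a smallest UE⁺ refutation of $\phi$ with oracle is polynomially related to $|\phi|$ plus the size of a smallest slide program refuting $\phi$. The same holds for UEᵇ and term programs.*

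Without the oracle we refute $\psi^P$ in extended resolution (ER), that is, by definitions and AT steps. We describe such derivations by *local steps*. A local step on $m$ variables branches over their assignments and closes each branch by unit propagation through definitions and clauses derived earlier. It uses $2^{O(m)}$ clauses. We also use two routine facts with polynomial ER derivations. Copies of a circuit with equal inputs have equal outputs, and the variable defined by a CNF $\gamma\wedge\gamma'$ is the conjunction of those defined by $\gamma$ and $\gamma'$.

We next identify what a slide program needs in order to compute.

**Definition 4 (forcing, avoiding list).** A QBF $\exists X\forall U\exists T.\psi$ with $U\ne\emptyset$ *forces* $f:\{0,1\}^X\to\{0,1\}^U$ if $\psi|_{x,a}$ is unsatisfiable exactly for $a=f(x)$.

An *avoiding list* for $f$ is a sequence $(h_1,b_1),\dots,(h_N,b_N)$ of CNFs $h_i$ over $X$ and points $b_i\in\{0,1\}^U$ with the following property. Every $x$ satisfies some $h_i$, and the first such $i$ has $b_i\ne f(x)$.

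A program refutes a QBF that forces $f$ exactly if it *computes* $f$, meaning that it maps $(x,a)$ to $(x,f(x))$ for all $x$ and $a$. Such a program must know a hole.

**Lemma 1.** *If a slide program of size $s$ computes $f$ and $|U|=k$, then $f$ has an avoiding list of length at most $s2^k$. Each of its CNFs is a guard restricted by an assignment to $U$.*

*Proof.* Go through the instructions $[g\Rightarrow l]$ from last to first. For each, list $(g|_b,b)$ for all $b\in\{0,1\}^U$ that falsify $l$.

Fix $x$, and call an instruction active if its guard holds at $(x,a)$ for some $a$. As the guard does not contain $\mathsf{var}(l)$, we may take $a$ to falsify $l$. Some instruction is active, since otherwise the program would be the identity on $U$.

The first entry $(g|_b,b)$ satisfied by $x$ therefore belongs to the last active instruction. This instruction never outputs $b$. Indeed, an output that falsifies $l$ was left unchanged and hence falsifies $g$, whereas $(x,b)$ satisfies $g$. All later instructions do nothing, so $f(x)\ne b$. ∎

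Conversely, one known hole supports Barrington's construction [3]. We use Wilson's theorem [21] in the following form. Let a 2-connected bipartite graph that is not a cycle carry tokens on all vertices but one. Then every even permutation of the tokens is realized by a sequence of slides into the empty vertex that returns the hole to its place. This applies to the $k$-dimensional cube for $k\ge3$.

**Lemma 2.** *Fix $k\ge3$. Let $W$ be a set of $k$ variables of one universal block, $b\in\{0,1\}^W$, and $\sigma$ an even permutation of $M=\{0,1\}^W\setminus\{b\}$. Let $\gamma$ be a CNF and $F$ a formula of depth $d$ over $\wedge,\neg$, both in variables outside $W$ that are $\le_\Pi$ those of $W$. There is a slide program that writes only to $W$ and behaves as follows.*

- *If $\gamma$ is false, it changes nothing.*
- *If $\gamma$ is true and $W$ has a value $a\in M$, then the new value is $\sigma(a)$ if $F$ is true, and $a$ otherwise.*

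*The program and an ER derivation of this behavior from the definitions encoding its run can be constructed in time polynomial in $2^d+|\gamma|$. If $\gamma$ is a term, it is a term program.*

*Proof.* We construct programs $P(\sigma,F)$ for all even $\sigma$ by recursion on $F$. The values of $\gamma$ and of all subformulas stay constant, since only $W$ is written.

Let $F$ be a variable or a constant. Wilson's theorem gives a sequence of $O(1)$ slides for $\sigma$. A slide from $a$ to an adjacent point $a'$ is a single instruction. Its guard consists of $\gamma$, $F$, and the $k-1$ literals common to $a$ and $a'$, and it sets the remaining variable as in $a'$.

For $F=\neg G$, run $P(\sigma,\top)$ and then $P(\sigma^{-1},G)$.

Let $F=G\wedge H$. Since $|M|\ge7$, the alternating group on $M$ is perfect, so $\sigma$ is a product of $O(1)$ commutators $\pi\rho\pi^{-1}\rho^{-1}$ of even permutations. Replace $\pi^{\pm1}$ by $P(\pi^{\pm1},G)$ and $\rho^{\pm1}$ by $P(\rho^{\pm1},H)$. Each commutator becomes the identity unless both $G$ and $H$ are true. In total there are $2^{O(d)}$ instructions.

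The behavior of a subprogram is a statement about $2k+2$ variables: the versions of $W$ before and after it, and the variables defined by $\gamma$ and by its subformula. It follows from the statements for the immediate subprograms by a local step on $O(1)$ variables. At the leaves we first derive that each guard variable is the conjunction of the variable for $\gamma$ and at most $k$ literals. ∎

One instance of the lemma will be used repeatedly. Let $W=(u,v,w)$, $c\in\{0,1\}$ and $b=(1,1,c)$. Let $\sigma$ flip $u$ on the face $w\ne c$ and fix all other points. This is a product of two transpositions. We call the resulting program $\mathsf{Toggle}(\gamma,F,u,v,w,c)$. Whatever the value of $v$,

- it changes nothing if $\gamma$ is false;
- it replaces $u$ by $u\oplus F$, and restores $v$ and $w$, if $\gamma$ is true and $w\ne c$;
- it restores all three variables if $\gamma$ is true, $w=c$ and $u=0$.

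With boundedly many universal variables, programs cannot do more than Lemma 2 provides.

**Proposition 2.** *Fix $k$, and let $P_n$ be polynomial-size slide programs for prefixes $\exists X\forall U\exists T$ with $|X|=n$ and $|U|=k$. Then the maps $x\mapsto P_n(x,0^k)$ are in $\mathsf{NC}^1$. If $k\le2$, they are in $\mathsf{ACC}^0$.*

*Proof.* For a given $x$, each instruction induces a map on $\{0,1\}^k$ that is determined by $2^k$ CNFs in $x$. Iterated products in a fixed finite monoid are computable in $\mathsf{NC}^1$. They are in $\mathsf{ACC}^0$ if every group in the monoid is solvable [4]. A group of maps on at most four points embeds in the solvable group $S_4$. ∎

**Theorem 3.** *Fix $k\ne2$, and let the polynomial-size QBFs $\phi_n$ force $f_n:\{0,1\}^n\to\{0,1\}^k$. Then the $\phi_n$ have polynomial-size UE⁺ refutations with oracle if and only if $(f_n)$ is in $\mathsf{NC}^1$ and has polynomial-size avoiding lists. For $k=2$ these conditions remain necessary, and so is membership in $\mathsf{ACC}^0$.*

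*Proof.* By Corollary 1 we may consider programs. Necessity follows from Lemma 1 and Proposition 2.

For sufficiency, take an avoiding list and run stages $i=N,\dots,1$. Stage $i$ first sets $U$ to a fixed point $a_i\ne b_i$, by $k$ instructions with guard $h_i$. For $k=1$ this is the whole stage. For $k\ge3$ it then applies Lemma 2 once for each $a\notin\{a_i,b_i\}$. We use the hole $b_i$, the CNF $\gamma=h_i$, a formula for "$f_n(x)=a$", and a 3-cycle that avoids $b_i$ and sends $a_i$ to $a$.

Stage $i$ does nothing if $h_i$ is false. It outputs $f_n(x)$ if $h_i$ is true and $f_n(x)\ne b_i$. The last stage with a true $h_i$ belongs to the first entry satisfied by $x$, so the final value is correct. ∎

## 5 Exemplifying the Limits and the Power of QRATU⁺

We now give formulas whose complexity is governed entirely by the search for a hole.

**Definition 5.** For $n,k\ge1$, let $\Phi(n,k)$ have the prefix $\exists X\,\forall u_1\dots u_k\,\exists T$. The set $X$ consists of $k$ *rows* $x_{j,1},\dots,x_{j,n}$, and $T$ consists of the variables $t_{j,0},\dots,t_{j,n},y_j$ for $1\le j\le k$. The CNF contains $(y_1\vee\dots\vee y_k)$ and, for each $j$, the clauses of
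$$\bar t_{j,0},\qquad t_{j,i}\leftrightarrow t_{j,i-1}\oplus x_{j,i}\quad(1\le i\le n),\qquad y_j\to(u_j\oplus t_{j,n}).$$

The formula has size $O(nk)$ and forces the function $\mathrm{par}_{n,k}$ that maps $x$ to the parities of its $k$ rows.

**Theorem 4.** *There is an $\varepsilon>0$ such that the following holds for all $n,k\ge1$.*

1. *Every UE⁺ refutation of a QBF forcing $\mathrm{par}_{n,k}$ has size at least $2^{\varepsilon n/(k+\sqrt n)}$, even with oracle.*
2. *Every UEᵇ refutation of such a QBF has size at least $2^{\varepsilon n}$, even with oracle.*
3. *$\Phi(n,k)$ has a UE refutation without oracle of size $(nk)^{O(1)}2^{O(n/(k+\sqrt n))}$.*

*Proof of 1.* A $p$-random restriction independently leaves each variable free with probability $p$, and otherwise assigns it a uniform value. We use Håstad's switching lemma [14] as stated in [19, Sect. 4.4]. Under such a restriction, a CNF with clauses of at most $w$ literals has decision tree depth at least $t$ with probability at most $(5pw)^t$.

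Let a program of size $s$ compute $\mathrm{par}_{n,k}$, and take the avoiding list from Lemma 1. Put
$$L=\lceil\log 8s\rceil,\qquad w=3L,\qquad t=k+L,$$
and suppose that $n\ge480Lt$. Let $\rho$ be a $\frac12$-random restriction of $X$ followed by a $\frac1{10w}$-random restriction. Consider three bad events.

- The first restriction fails to satisfy some clause of the list that has more than $w$ literals. Each clause of the list is the $X$-part of a clause of a guard, so there are at most $s$ distinct ones. The probability is at most $s(3/4)^{3L}\le1/8$.
- The first event does not occur, but some $h_i|_\rho$ has decision tree depth at least $t$. The probability is at most $s2^k2^{-t}\le1/8$.
- Some row has at most $t$ free variables. Their expected number in a row is $n/(60L)\ge8t$. By the Chernoff bound, the probability is at most $ke^{-t}\le1/8$.

Fix a $\rho$ for which none of them occurs. Let $i$ be least such that $h_i|_\rho$ is not identically false. We can make $h_i|_\rho$ true by assigning fewer than $t$ further variables. Every row still has a free variable, so we can complete the assignment to an $x$ with $\mathrm{par}_{n,k}(x)=b_i$. But $h_i$ is the first CNF of the list satisfied by $x$, a contradiction.

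Hence $n<480L(k+L)$. If $L<\sqrt n$, this gives $L>n/(480(k+\sqrt n))$, and for $L\ge\sqrt n$ the same inequality is trivial. Since $L\le\log s+4$, the claim follows from Theorem 1.

*Proof of 2.* By Theorem 1 we consider a term program of size $s$. We have $s\ge k$, because each $u_j$ must be written. The list from Lemma 1 contains at most $s$ distinct satisfiable terms.

Under a $\frac12$-random restriction, a term with at least $n/4$ literals escapes falsification with probability at most $(3/4)^{n/4}\le e^{-n/16}$. A row has at most $n/4$ free variables with probability at most $e^{-n/16}$. If $2se^{-n/16}<1$, some restriction avoids all these events. The first term that it does not falsify can be satisfied while every row keeps a free variable. This gives the same contradiction as before, so $s\ge e^{n/16}/2$.

*Proof of 3.* By Theorem 2 it suffices to give a program and an ER derivation of $u_j=t_{j,n}$ for the final versions of all $u_j$. Unit propagation then falsifies $(y_1\vee\dots\vee y_k)$.

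*Case $k\le\sqrt n+2$.* Here $\sqrt n\le4n/(k+\sqrt n)$. Cut each row into $m\le\lceil\sqrt n\rceil$ segments of length at most $\lceil\sqrt n\rceil$. For $a\in\{0,1\}^m$, let $g_{j,a}$ be the CNF of size $2^{O(\sqrt n)}$ stating that the segments of row $j$ have the parities $a$. For each $j$, set $u_j:=0$ and execute $[g_{j,a}\Rightarrow u_j]$ for all $a$ of odd weight.

The parity of a segment is the sum of the two $t$-variables at its ends. Hence each guard, and each version of $u_j$ after the initialization, is a function of the $m+1$ such variables of row $j$. These facts follow in turn by local steps on $O(\sqrt n)$ variables. For the last version the function is $t_{j,n}$.

*Case $k>\sqrt n+2$.* Put $r=\lceil n/(k-2)\rceil$. Since $k+\sqrt n\le3(k-2)$, we have $r\le3n/(k+\sqrt n)+1$.

In a first phase, compute $u_1,\dots,u_{k-1}$ by Example 1, with $u_k$ in the role of $z_2$. Then set $u_k:=0$. Local steps on $O(1)$ variables give $u_j=t_{j,n}$ for $j<k$.

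It remains to compute $u_k$ when all other variables are occupied. We compare their contents with the trace of a computation of the last parity. Either they happen to equal this trace, or their first deviation from it provides a hole. The dichotomy is in the spirit of compress-or-random arguments for catalytic computation [10,18].

Cut row $k$ into $m\le k-2$ segments of length at most $r$. Let $\eta_j$ be the sum modulo 2 of $u_{j-1}$ and segment $j$, where $u_0$ stands for 0. Let $\gamma_j$ be the CNF for
$$(u_1=\eta_1)\wedge\dots\wedge(u_j=\eta_j),$$
with $\gamma_0=\top$. It has at most $j2^{r+1}$ clauses. Let $F$ be a balanced formula of depth $O(\log n)$ for the parity of row $k$.

For $j=1,\dots,m$, *stage $j$* runs
$$\mathsf{Toggle}\bigl(\gamma_{j-1}\wedge\beta,\ F,\ u_k,\ u_{k-1},\ u_j,\ \eta_j(\beta)\bigr)$$
for every assignment $\beta$ to the at most $r+1$ variables of $\eta_j$, read as a term. This is admissible, since neither $\gamma_{j-1}\wedge\beta$ nor $F$ contains $u_j$, $u_{k-1}$ or $u_k$. We claim that after stage $j$,
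$$u_1,\dots,u_{k-1}\text{ are unchanged},\qquad u_k=F\wedge\neg\gamma_j.\tag{2}$$

This holds for $j=0$. In stage $j$, if $\gamma_{j-1}$ is false, then nothing happens and $\gamma_j$ is false too. If $\gamma_{j-1}$ is true, then $u_k=0$ and exactly one $\beta$ is true. If $u_j\ne\eta_j$, its toggle sets $u_k$ to $F$, and $\gamma_j$ is false. If $u_j=\eta_j$, it restores everything, and $\gamma_j$ is true. This proves (2).

The last instruction is $[\gamma_m\wedge u_m\Rightarrow u_k]$. If $\gamma_m$ is false, $u_k$ already equals $F$. If $\gamma_m$ is true, then $u_k=0$ and $u_m=F$ before this instruction. In both cases $u_k=F$ at the end. The program has size $(nk)^{O(1)}2^{O(r)}$.

For the ER derivation, define $\Gamma_j$ as $\gamma_j$ on the versions after the first phase, and derive $\Gamma_j\leftrightarrow\Gamma_{j-1}\wedge(u_j=\eta_j)$. After each toggle in stage $j$ we derive two statements:

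- The current versions of $u_1,\dots,u_{k-1}$ equal those after the first phase.
- The current version of $u_k$ is $F\wedge\neg\Gamma_j$ if the true $\beta$ has already been processed, and $F\wedge\neg\Gamma_{j-1}$ otherwise.

The first statement lets us replace the $\gamma_{j-1}$ of the next toggle by $\Gamma_{j-1}$. Both statements then follow from their predecessors and Lemma 2 by local steps on $r+O(1)$ variables. Local steps of this size also show, by induction on $j$, that $\Gamma_j$ implies that $u_j$ equals the $t$-variable at the end of segment $j$. Finally, $F=t_{k,n}$ follows by identifying each sum in $F$ with the sum of two $t$-variables. Together these give $u_k=t_{k,n}$. ∎

In particular, $\Phi(n,1)$ needs UE⁺ refutations of size $2^{\Theta(\sqrt n)}$, while $\Phi(n,n)$ has refutations of polynomial size. The latter formulas also separate the two elimination rules.

**Corollary 2.** *The formulas $\Phi(n,n)$ have polynomial-size UE refutations, but require size $2^{\Omega(n)}$ in UEᵇ, even with oracle.*

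## 6 Proof Theoretical Impact of Spare Universal Variables

We return to the formulas used by Lonsing and Egly. The QParity formulas [7] have the prefix $\exists x_1\dots x_n\forall z\exists t_2\dots t_n$. Their clauses define $t_i$ as $x_1\oplus\dots\oplus x_i$ and add $(z\vee t_n)\wedge(\bar z\vee\bar t_n)$. LQParity replaces each defining clause $C$ by $(C\vee z)$ and $(C\vee\bar z)$. QUParity further replaces the literals $z$ and $\bar z$ by $z_1\vee z_2$ and $\bar z_1\vee\bar z_2$.

**Proposition 3.** *QUParity has polynomial-size UEᵇ refutations. QParity and LQParity require UE⁺ refutations of size $2^{\Omega(\sqrt n)}$, even with oracle.*

*Proof.* For QUParity, apply Theorem 2 to the program of Example 1. Let $p_i$ be the version of $z_1$ after round $i$. The final versions of $z_1$ and $z_2$ both equal $p_n$. Given their equality, local steps on $O(1)$ variables derive $t_i=p_i$ for $i=2,\dots,n$. The two remaining clauses are then contradictory.

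QParity and LQParity force $\mathrm{par}_{n,1}$, so Theorem 4 applies. ∎

Thus the QRATU steps in [17] that remove $z_2$, and shorten LQU⁺-resolution refutations exponentially, *lengthen* UE⁺ refutations exponentially. They remove the hole. The two calculi are therefore incomparable. Moreover, QParity has short long-distance Q-resolution refutations [12]. Hence UE⁺ does not simulate that calculus, and a simulation by resolution and blocked literals as in [16] cannot avoid new front variables.

We finally determine how many additional universal variables are needed to simulate Frege+∀red. Let $\phi^{+1}$ and $\phi^{+2}$ be $\phi$ with one and two new variables, respectively, in every universal block. The CNF is unchanged.

**Theorem 5.**

1. *A Frege+∀red refutation of $\phi$ can be translated in polynomial time into a UEᵇ refutation of $\phi^{+2}$. If every universal block of $\phi$ has at least two variables, $\phi^{+1}$ suffices.*
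2. *Suppose that, for all $\phi$, the UE⁺ refutation size of $\phi^{+1}$ with oracle is polynomially bounded in the Frege+∀red refutation size of $\phi$. Then $\mathsf{ACC}^0=\mathsf{NC}^1$.*

*Proof.* For the first claim we use formalized strategy extraction [6]. From a Frege+∀red refutation of $\Pi.\psi$, it constructs in polynomial time a formula $F_y$ of logarithmic depth for each universal $y$, over the variables before $y$, together with a Frege refutation of $\psi\wedge\bigwedge_y(y\leftrightarrow F_y)$.

We process the universal variables from left to right. In a block with spare variables $v,w$, first set $w:=0$. For each original variable $y$, set $y:=0$ and run $\mathsf{Toggle}(\top,F_y,y,v,w,1)$. This sets $y$ to $F_y$ and restores $v$ and $w$.

If a block has only the spare variable $w$, let $y_1,y_2$ be its first two original variables. For $y=y_1$ take $v=y_2$. For $y\ne y_1$ take $v=y_1$, after substituting $F_{y_1}$ for $y_1$ in $F_y$. The depth remains logarithmic, and the formula does not contain $v$.

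The result is a term program of polynomial size. By Lemma 2, ER derives $y\leftrightarrow F_y$ for the final versions. It then simulates the Frege refutation, and Theorem 2 completes the translation.

For the second claim, let $(F_n)$ be formulas of logarithmic depth. Let $\phi_n$ have the prefix $\exists X\forall u\exists T$, with clauses that define the gates of $F_n$ in $T$ and assert that the output differs from $u$. Frege derives $u\ne F_n(X)$ in polynomial size, and substituting both constants for $u$ gives a contradiction.

By the assumption and Theorem 1, polynomial-size programs refute $\phi_n^{+1}$. They use two universal variables and must leave $F_n(x)$ in $u$. By Proposition 2, $(F_n)$ is in $\mathsf{ACC}^0$. ∎

Without spare variables the simulation fails unconditionally, by the second construction applied to parity and Theorem 4.

## 7 Conclusion

We characterized the refutations that QRATU⁺ yields on top of DRAT and universal reduction. Up to propositional reasoning, they are slide programs on the universal variables. Such a program must locate a hole, which leads to exponential lower bounds that are tight for independent parities. A hole can come from a spare variable or, with QRATU but not with blocked literals alone, from sufficiently many other parity bits. As a consequence, removing a redundant universal variable can make a formula exponentially harder for the very rule that removed it.

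Several questions remain. Our lower bounds do not cover EUR or clause addition on existential front variables, and it would be interesting to find a similar model for the latter when no new front variables are allowed. The necessity of the second spare variable is conditional. An unconditional proof would follow from a superpolynomial lower bound for two-variable slide programs that output a given $\mathsf{NC}^1$ function. Finally, our results concern proof size only, and we have not examined whether keeping redundant universal variables helps in practice.
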